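# Interpolation by Sigmoidal Nets: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note gives a short proof of Sontag's theorem that $n+1$ sigmoidal neurons can approximately interpolate arbitrary values at any $2n+1$ points ([4], Theorem 3). The hypotheses and the number of neurons are unchanged. The proof writes down one net and takes one limit at finitely many points, using only the definition of the derivative and the intermediate value theorem. For the standard sigmoid, the same formula handles one more point, as conjectured in [4].

### 1.1 Interpolation Problems

Steep sigmoids resemble step functions, so it is easy to fit data at a cost of one neuron per point. Constructions of this kind are due to Chester [1] and to Llanas and Sainz [2]; the latter use a telescoping sum with a common large gain, as we shall. Sontag [4] halved the cost. His plan is to spend one neuron on making the data increasing, after which each remaining neuron can fit two points. That plan is kept here. (See also his related papers [5] and [6], whose full texts I have not compared. The simplest earlier proof known to me is the one in [4].)

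The proof in [4] needs three auxiliary results:

1. a lemma, imported from another paper, that approximates a linear function by a neuron;
2. an $\varepsilon$–$\delta$ lemma (Lemma 4.1 there) that produces a neuron with one prescribed value and two controlled tails;
3. an induction on the number of neurons, whose hypothesis is strengthened by an error bound on a half-line.

Two changes make all three unnecessary.

The first is to make the data increasing by adding *a neuron* to them, where [4] adds a linear function. That neuron can later be subtracted exactly, so there is nothing to approximate. It also need not be close to linear, which is what gains the extra point in Section 3.

The second is to choose the middle value of each steep neuron *before* its gain. In [4] the gain comes first, the graph is then shifted to pass through a data point, and the shift must be controlled so that it does not spoil the tails. In contrast, the neuron $\theta(b+\gamma(x-p))$ has the value $\theta(b)$ at $p$ for every gain $\gamma$. All the gains can therefore be sent to infinity together, with no errors to keep track of.

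### 1.2 Basic Definitions

Following [4], a *$(k,\theta)$-net* on $\mathbb{R}^N$ is a function of the form

$$f(u)=w_0+\sum_{j=1}^{k}w_j\,\theta(v_j\cdot u-\tau_j),\qquad w_j,\tau_j\in\mathbb{R},\quad v_j\in\mathbb{R}^N .$$

Call $\theta:\mathbb{R}\to\mathbb{R}$ a *sigmoid* if it is continuous, has finite limits $t_-<t_+$ at $-\infty$ and $+\infty$, and has a nonzero derivative at some point $c$. These are the hypotheses of [4], Section 4. Neither monotonicity nor differentiability at other points is assumed. The *standard sigmoid* is $\sigma(x)=1/(1+e^{-x})$.

## 2 Interpolation

**Theorem 1** (Sontag) *Let $\theta$ be a sigmoid, let $x_0,\dots,x_{2n}\in\mathbb{R}^N$ be distinct, and let $y_0,\dots,y_{2n}\in\mathbb{R}$. For every $\varepsilon>0$, some $(n+1,\theta)$-net $f$ satisfies $|f(x_i)-y_i|<\varepsilon$ for all $i$.*

*Proof.* Replacing $\theta$ by $(\theta-t_-)/(t_+-t_-)$ does not change the class of nets, so take the limits to be $0$ and $1$. Choose $v$ orthogonal to none of the differences $x_i-x_j$, $i\ne j$. A net on $\mathbb{R}$ composed with $u\mapsto v\cdot u$ is a net of the same size, so after renumbering we may assume that $N=1$ and $x_0<\dots<x_{2n}$.

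As $h\to0$,

$$\theta(c+hx_i)-\theta(c+hx_{i-1})=h\,\theta'(c)\,(x_i-x_{i-1})+o(h),$$

so we can fix a small $h$, of the same sign as $\theta'(c)$, that makes these $2n$ differences positive. Put $g(x):=A\,\theta(c+hx)$, with $A$ so large that the numbers $z_i:=y_i+g(x_i)$ are strictly increasing.

By the intermediate value theorem there are $b_1,\dots,b_n$ with

$$\theta(b_j)=\frac{z_{2j-1}-z_{2j-2}}{z_{2j}-z_{2j-2}}\in(0,1). \tag{1}$$

Define

$$F_\gamma(x):=z_0+\sum_{j=1}^{n}(z_{2j}-z_{2j-2})\;\theta\bigl(b_j+\gamma(x-x_{2j-1})\bigr). \tag{2}$$

As $\gamma\to+\infty$, the $j$th summand tends to

$$\begin{cases}
z_{2j}-z_{2j-2} & \text{if } x>x_{2j-1},\\
z_{2j-1}-z_{2j-2} & \text{if } x=x_{2j-1},\\
0 & \text{if } x<x_{2j-1}.
\end{cases}$$

At $x=x_i$ these limits telescope, giving $F_\gamma(x_i)\to z_i$. Hence $F_\gamma(x_i)-g(x_i)\to y_i$ for every $i$, and the $(n+1,\theta)$-net $f:=F_\gamma-g$ is as required once $\gamma$ is large. ∎

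The derivative served only to supply one neuron that is strictly increasing on the data points. The same proof therefore works if that hypothesis is replaced by strict monotonicity of $\theta$ on some open interval.

## 3 One More Point

The proof of Theorem 1 is complete, and the remaining two sections record by-products.

At the end of Section 4 of [4], Sontag conjectures that $k$ neurons suffice for $2k$ points, and he verifies the case $k=2$. We prove this for every $k$ in the case of the standard sigmoid, with interpolation understood in the approximate sense of Theorem 1. Nothing is claimed about the conjecture for a general sigmoid.

Only the choice of $g$ changes. We use the familiar fact that the left tail of $\sigma$ behaves like an exponential (see [3] for another application of it).

**Theorem 2** *Let $x_{-1},x_0,\dots,x_{2n}\in\mathbb{R}^N$ be distinct, and let $y_{-1},y_0,\dots,y_{2n}\in\mathbb{R}$. For every $\varepsilon>0$, some $(n+1,\sigma)$-net $f$ satisfies $|f(x_i)-y_i|<\varepsilon$ at all $2n+2$ points.*

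*Proof.* After projecting as before and translating, assume that $x_{-1}<x_0<\dots<x_{2n}<0$. Since only approximation is required, we may perturb $y_{-1}$ so that it differs from $y_0$. Since the negative of a net is a net, we may then assume that $\delta:=y_{-1}-y_0>0$.

For $h>0$ and $0\le i\le 2n$, let $D_i(h):=\sigma(hx_i)-\sigma(hx_{i-1})>0$. Put

$$g(x):=\frac{\delta}{D_0(h)}\,\sigma(hx),\qquad z_i:=y_i+g(x_i)\quad(-1\le i\le 2n),$$

so that

$$z_i-z_{i-1}=y_i-y_{i-1}+\delta\,\frac{D_i(h)}{D_0(h)}\qquad(0\le i\le 2n).$$

This vanishes for $i=0$. From $\sigma(s)=e^s/(1+e^s)$ and $x_{i-1}<x_i<0$ we get $e^{-hx_i}D_i(h)\to1$ as $h\to+\infty$. Thus $D_i(h)/D_0(h)\to+\infty$ for each $i\ge1$, and we can fix $h$ so that

$$z_{-1}=z_0<z_1<\dots<z_{2n}.$$

Define $F_\gamma$ by (1) and (2), with $\theta=\sigma$. As before, $F_\gamma(x_i)\to z_i$ for $i\ge0$. At $x_{-1}$ every summand tends to zero, so $F_\gamma(x_{-1})\to z_0=z_{-1}$ as well. Take $f:=F_\gamma-g$ with $\gamma$ large. ∎

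## 4 Representational Capabilities

Theorem 2 also recovers Sontag's comparison of sigmoids with thresholds ([4], Theorem 1). A class of functions *shatters* a finite set if it realizes every pattern of strict signs on that set. Write $\underline{\mu}(k,\theta,N)$ for the supremum of those $l$ such that $(k,\theta)$-nets shatter all $l$-point subsets of $\mathbb{R}^N$. Let $\mathcal{H}(x)$ be $1$ for $x>0$ and $0$ otherwise.

**Corollary 3** (Sontag) *For all $k,N\ge1$, we have $\underline{\mu}(k,\sigma,N)\ge 2k$ and $\underline{\mu}(k,\mathcal{H},N)=k+1$.*

*Proof.* For the first assertion, apply Theorem 2 with $n=k-1$, $y_i=\pm1$ and $\varepsilon=1$.

The second is the usual step function argument. Project $k+1$ given points to $x_0<\dots<x_k$. The net $y_0+\sum_{j=1}^k(y_j-y_{j-1})\,\mathcal{H}(x-x_{j-1})$ then takes any prescribed values $y_i$ at the $x_i$. Conversely, each threshold neuron changes value at most once along a line, so $k$ of them cannot produce alternating signs on $k+2$ or more collinear points. ∎
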